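# SHARP LOWER BOUNDS ON THE VARIANCE OF UNBIASED ESTIMATORS IN EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the idealized planar model of emission tomography, Kuruc identified the least variance $V_f/n$ of an unbiased estimator of $\int\phi f$ from $n$ observed lines, where $f$ is the tracer density and $\phi$ is smooth. His description involves a projection that depends on $f$. We prove an explicit lower bound for $V_f$ that holds for every bounded $f$ on the unit disk. For a coordinate of the centroid, $V_f$ exceeds the variance under direct observation by at least $1/(4\pi\|f\|_\infty)$. Equality holds exactly for uniform densities on convex sets, densities with zeros being treated as limits of vanishing background. We then determine how much an efficient estimator can gain over filtered backprojection. For a centered isotropic Gaussian $\phi$ and images bounded by $M$, we find the exact asymptotic value of the largest variance ratio as $M\to\infty$. For nonconstant $\phi$ without degenerate critical points and images of contrast at most $\kappa$, the largest ratio has order $\kappa^{1/2}$ or $\kappa^{2/3}$, according to an explicit criterion.

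**Key words.** Information bounds, Radon transform, Isoperimetric inequalities, Filtered backprojection

**AMS subject classifications.** 92C55, 62G05, 44A12, 52A22

## 1. Introduction

In emission tomography (ET), one observes a random line through each point of emission, but not the point itself. In this paper, we ask how small the resulting loss of accuracy can be when a linear functional $\Phi(f)\equiv\int\phi f$ of the tracer density is estimated without bias.

The question arises from the work of Kuruc [5], who showed that filtered backprojection (FB) is generally inefficient. In [5, ex. 6.15], he found numerically that a concentrated source makes the FB variance for a Gaussian functional more than 50 times the efficient variance. To know how far such examples can go, one needs a lower bound on the efficient variance that remains accurate for very nonuniform images.

We prove such a bound and find its extremal images for the centroid. We then use it, together with matching constructions, to obtain the growth of the largest gain over FB in terms of the peak value and of the contrast of the image.

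### 1.1. The Model

We use the model of [4] and [5]. Let $D$ be the closed unit disk. Let $\mathcal B$ be the set of bounded probability densities on $D$, and $\mathcal P$ the subset of those bounded away from 0. The uniform density is $f_u\equiv\pi^{-1}$.

Put $\vec\theta\equiv(\cos\theta,\sin\theta)$ and $\vec\theta^\perp\equiv(-\sin\theta,\cos\theta)$. The line $(\theta,s)$ consists of the points $s\vec\theta+t\vec\theta^\perp$, and equals the line $(\theta+\pi,-s)$. The space $\mathbb L$ of lines carries the measure $dl\equiv\pi^{-1}ds\,d\theta$, $0\le\theta<\pi$. Averages over $\theta\in[0,2\pi)$ are written $\langle\cdot\rangle$.

An observation is a line $L$ with uniformly distributed direction through a point $X$ with density $f$. The density of $L$ is the Radon transform $Rf$. Backprojection is the operator $R^*\psi(x)\equiv\langle\psi(\theta,x\cdot\vec\theta)\rangle$.

### 1.2. The Efficient Variance

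Throughout, $\phi$ is a real Schwartz function on $\mathbb R^2$. A *generator* for $\phi$ is a real function $\psi\in L^2(Rf_u\,dl)$ with $R^*\psi=\phi$ almost everywhere on $D$. The sample mean of a generator is unbiased for $\Phi(f)$. Define

$$V_f\equiv\inf_\psi\operatorname{Var}_f\psi(L),\qquad f\in\mathcal B,$$

the infimum being over generators. For $f\in\mathcal P$, the least variance at $f$ of any unbiased estimator based on $n$ observations, linear or not, is $V_f/n$ [5, thms. 3.24, 4.2].

Put $v_\psi(x)\equiv\langle[\psi(\theta,x\cdot\vec\theta)-\phi(x)]^2\rangle$. Conditioning on $X$ gives

$$V_f=\operatorname{Var}_f\phi(X)+\mathcal E_f,\qquad \mathcal E_f\equiv\inf_\psi\int_Dv_\psi f. \tag{1.1}$$

The first term is the efficient variance when $X$ itself is observed [5, thm. 4.1]. Thus $\mathcal E_f$ is the cost of observing only the line.

The FB estimator has the smooth generator $F\phi$, obtained by applying the Fourier multiplier $\pi|\zeta|$ to $R\phi$ in the variable $s$ [5, §3.3]. We write $v\equiv v_{F\phi}$, and denote the FB variance per observation by

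$$W_f\equiv\operatorname{Var}_f\phi(X)+\int_Dvf. \tag{1.2}$$

REMARK 1.1. Let $f\in\mathcal B$ and $f_\epsilon\equiv(1-\epsilon)f+\epsilon f_u\in\mathcal P$. For every generator $\psi$,

$$(1-\epsilon)\mathcal E_f\le\mathcal E_{f_\epsilon}\le\int v_\psi f+\epsilon\int v_\psi f_u .$$

Hence $V_{f_\epsilon}\to V_f$ as $\epsilon\to0$. Also $W_{f_\epsilon}\to W_f$ and $\|f_\epsilon\|_\infty\le\|f\|_\infty$. Examples in $\mathcal B$ therefore give examples in $\mathcal P$ on adding a faint background.

### 1.3. Relation to Previous Work

Linear functionals in this model were studied by Bickel and Ritov [1], and the closest work to ours is [5]. There, $V_f$ is given by an explicit series when $f=f_u$, and otherwise by a Gram–Schmidt procedure. Monard, Nickl and Paternain [6] obtained information bounds for general X-ray transforms in white noise, where the bound does not depend on the image.

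Two lower bounds follow at once from (1.1): $V_f\ge\operatorname{Var}_f\phi(X)$ and $\mathcal E_f\ge\pi(\operatorname{ess\,inf}f)\,\mathcal E_{f_u}$. The first ignores the cost of tomography, and the second vanishes with the background. We know of no earlier lower bound for $\mathcal E_f$ in terms of $\|f\|_\infty$.

Our tools come from integral geometry. The angular Fourier decomposition of the transport equation is that of Guillemin and Kazhdan [2]. Lemma 2.1 is a Euclidean form of the commutator formula of Pestov and Uhlmann [10] and the holomorphic integrating factors of Salo and Uhlmann [11]. Related methods give upper bounds, in unweighted norms, for invariant distributions with prescribed angular mean [9]. The one-sided spectrum in proposition 4.2 is known from the inversion of the attenuated Radon transform [7] [8]. What we add is the use of these identities to obtain sharp variance bounds, and the extremal constructions.

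### 1.4. Outline of Paper

In §2, we bound $\mathcal E_f$ below by an integral over pairs of points. In §3, we deduce a bound in terms of the peak value of $f$. The centroid is treated in §4, the sharp gain for Gaussian functionals in §5, and the dependence on contrast in §6. We comment on the results in §7. Two supporting lemmas are proved in the appendix. The letters $c$ and $C$ denote positive constants that depend only on $\phi$.

## 2. A Lower Bound by Chords

A generator is constant along each line. We shall convert it into a function that has the same angular second moment at each point as its error, but has a prescribed derivative along each line. We write $\partial_t\equiv\vec\theta^\perp\cdot\nabla_x$.

LEMMA 2.1. *Let $\psi$ be a generator for $\phi$. Let $\xi$ be either a fixed unit vector or the vector $\vec\theta$. There is a real function $w_\xi\in L^2(D\times S^1)$ such that*

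$$\langle w_\xi(x,\cdot)^2\rangle=v_\psi(x)\ \text{ a.e.},\qquad \partial_tw_\xi=\xi\cdot\nabla\phi,$$

*the second equation holding in the sense of distributions in the interior of $D\times S^1$.*

*Proof.* Expand $\psi(\theta,x\cdot\vec\theta)=\sum_k\psi_k(x)e^{ik\theta}$ in $L^2(D\times S^1)$. Only even $k$ occur, $\psi_{-k}=\overline{\psi_k}$, and $\psi_0=\phi$. Thus $v_\psi=2\sum_{k\ge2}|\psi_k|^2$.

With $\partial\equiv(\partial_1-i\partial_2)/2$, we have $\partial_t=i(e^{i\theta}\partial-e^{-i\theta}\bar\partial)$. Since $\partial_t$ annihilates $\psi(\theta,x\cdot\vec\theta)$, it follows that $\partial\psi_k=\bar\partial\psi_{k+2}$ for all $k$. Define

$$w\equiv2i\sum_{k\ge2}\psi_ke^{i(k-1)\theta}.$$

All Fourier coefficients of $\partial_tw$ cancel except the zeroth, and so

$$\partial_tw=2\bar\partial\psi_2=2\partial\phi=\partial_1\phi-i\partial_2\phi .$$

Write $\xi=(\cos\alpha,\sin\alpha)$, where $\alpha$ is constant or $\alpha=\theta$, and put $w_\xi\equiv\operatorname{Re}(e^{i\alpha}w)$. Then $\partial_tw_\xi=\xi\cdot\nabla\phi$. In both cases $e^{i\alpha}w$ has only positive angular frequencies, so its square has mean 0. Therefore $\langle w_\xi^2\rangle=\frac12\langle|w|^2\rangle=v_\psi$. □

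DEFINITION 2.2. Let $l_{xy}$ be the line through $x$ and $y$, and let

$$m(x,y)\equiv\int_0^1\nabla\phi((1-\lambda)x+\lambda y)\,d\lambda$$

be the mean gradient on the segment joining them.

If $x$ and $y$ have coordinates $t$ and $t'$ on $l=l_{xy}$, the Blaschke–Petkantschin formula [12, ch. 4] reads

$$dx\,dy=\pi|t-t'|\,dt\,dt'\,dl. \tag{2.1}$$

THEOREM 2.3. *Let $\psi$ be a generator for $\phi$, and let $f\ge0$ be bounded on $D$, not necessarily of unit mass. Let $\xi$ be either a fixed unit vector or a unit normal to $l_{xy}$. Then*

$$\int_Dv_\psi f\ \ge\ \frac1{2\pi}\int_D\int_D\frac{|x-y|\,[\xi\cdot m(x,y)]^2}{Rf(l_{xy})}\,f(x)f(y)\,dx\,dy, \tag{2.2}$$

*where lines with $Rf=0$ are omitted.*

*Proof.* By lemma 2.1, on almost every line,

$$w_\xi(x,\theta)-w_\xi(y,\theta)=(t-t')\,\xi\cdot m(x,y)$$

for almost all $t,t'$. On a line with $Rf>0$ we have the identity

$$\int w_\xi^2f\,dt=\frac1{2Rf}\iint[w_\xi(t)-w_\xi(t')]^2f(t)f(t')\,dt\,dt'+\frac1{Rf}\Big(\int w_\xi f\,dt\Big)^2. \tag{2.3}$$

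Drop the last term, integrate over $s$, and average over $\theta$. This gives

$$\int_Dv_\psi f\ge\int_{\mathbb L}\frac1{2Rf}\iint(t-t')^2(\xi\cdot m)^2f(t)f(t')\,dt\,dt'\,dl. \tag{2.4}$$

Now apply (2.1). □

REMARK 2.4. If $f$ and $\phi$ are radial and $\xi$ is the normal, the right side of (2.2) equals $\mathcal E_f$. Indeed, $F\phi$ is then an even function of $s$ alone. For this generator, $w_\xi=-2\sum_{k\ge2}c_k(|x|)\sin k(\theta-\arg x)$ with real $c_k$. This is odd in $t$ while $f$ is even in $t$, so the last term of (2.3) vanishes.

## 3. A Lower Bound by the Peak Value

LEMMA 3.1. *Let $0\le p\le M$ be a compactly supported function on $\mathbb R$ with integral $g>0$. Then*

$$\frac1{2g}\iint(t-t')^2p(t)p(t')\,dt\,dt'\ge\frac1{4M}\iint|t-t'|\,p(t)p(t')\,dt\,dt'.$$

*Equality holds only if $p$ is almost everywhere $M$ times the indicator of an interval.*

*Proof.* Let $Q$ be the quantile function of $p/g$. For $0<b<a<1$ we have $Q(a)-Q(b)\ge g(a-b)/M$. The left side is therefore

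$$\frac g2\iint[Q(a)-Q(b)]^2\,da\,db\ \ge\ \frac{g^2}{2M}\iint[Q(a)-Q(b)](a-b)\,da\,db=\frac{g^2}{2M}\int_0^1(2a-1)Q(a)\,da.$$

The last expression is the right side, since $\iint|Q(a)-Q(b)|\,da\,db=2\int_0^1(2a-1)Q(a)\,da$. Equality forces $Q$ to be affine with slope $g/M$. □

THEOREM 3.2. *Let $S\subset D$ be convex, and suppose that $\xi\cdot\nabla\phi\ge\gamma\ge0$ on $S$ for a fixed unit vector $\xi$. If $0\le f\le M$, then every generator $\psi$ satisfies*

$$\int_Sv_\psi f\ge\frac{\gamma^2}{4\pi M}\Big(\int_Sf\Big)^2 .$$

*Proof.* Apply (2.4) to $f1_S$. By convexity, $\xi\cdot m\ge\gamma$ on $S\times S$. Lemma 3.1 gives the lower bound

$$\frac{\gamma^2}{4M}\int_{\mathbb L}\iint|t-t'|\,(f1_S)(t)\,(f1_S)(t')\,dt\,dt'\,dl,$$

which has the stated value by (2.1). □

REMARK 3.3. The bounds for disjoint sets $S$ may be added before the infimum over $\psi$ is taken. The theorem also shows that if $\phi$ is nonconstant on $D$, then $\mathcal E_f>0$ for all $f\in\mathcal P$, and $v$ does not vanish identically on $D$.

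## 4. The Centroid

In this section, $\phi(x)=\xi\cdot x$ on $D$ for a fixed unit vector $\xi$. One generator is $2s\,\xi\cdot\vec\theta$. We show that theorem 3.2 is sharp for every convex shape.

### 4.1. An Estimator for Convex Sources

DEFINITION 4.1. Let $K\subset D$ be compact and convex, with area $|K|>0$. Let $\ell\equiv R1_K$ be the chord length. For a line meeting the interior of $K$, let $z(\theta,s)$ be the midpoint of its chord, and put

$$\hat X(\theta,s)\equiv z(\theta,s)+\frac{\vec\theta}{2\pi}\,\mathrm{p.v.}\!\int\frac{\ell(\theta,s')}{s-s'}\,ds'.$$

On all other lines put $\hat X\equiv0$. This definition does not depend on the orientation of the line. Since the Hilbert transform is bounded on $L^2(\mathbb R)$, we have $\hat X\in L^2(\mathbb L)$.

PROPOSITION 4.2. *For $x$ in the interior of $K$, $R^*\hat X(x)=x$. If $X$ is uniform on $K$, then*

$$\operatorname{Var}[\xi\cdot\hat X(L)]=\operatorname{Var}(\xi\cdot X)+\frac{|K|}{4\pi}.$$

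*Proof.* Fix an interior point $x$. Let $r(\alpha)=\sum r_ke^{ik\alpha}$ be the distance from $x$ to the boundary of $K$ in direction $\alpha$. This is a Lipschitz function. Write

$$\hat X(\theta,x\cdot\vec\theta)-x=A(\theta)\vec\theta^\perp+B(\theta)\vec\theta .$$

Then $A(\theta)=\frac12[r(\theta+\pi/2)-r(\theta-\pi/2)]$, whose Fourier coefficients are $ir_k\sin(k\pi/2)$. Polar coordinates about $x$ give

$$
\begin{aligned}
B(\theta)&=-\frac1{2\pi}\lim_{\epsilon\to0}\int_0^{2\pi}\frac{\big(r(\theta+\beta)-\epsilon/|\cos\beta|\big)_+}{\cos\beta}\,d\beta\\
&=-\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{r(\theta+\beta)-r(\theta+\pi-\beta)}{\cos\beta}\,d\beta .
\end{aligned}
$$

Here we have paired $\beta$ with $\pi-\beta$. The paired integrands are uniformly bounded because $r$ is Lipschitz, which justifies the limit.

For even $k$, the $k$th Fourier coefficient of $B$ vanishes by oddness in $\beta$. For odd $k$, we have $\int_{-\pi/2}^{\pi/2}\cos k\beta/\cos\beta\,d\beta=\pi\sin(|k|\pi/2)$. So in all cases the coefficient is $-r_k\sin(|k|\pi/2)$. It follows that $B+iA$ has only positive frequencies. In particular $\langle(B+iA)^2\rangle=0$, and hence $\langle A^2\rangle=\langle B^2\rangle$.

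In complex notation, the error $\hat X-x$ is $Z\equiv e^{i\theta}(B+iA)$. Thus $\langle Z\rangle=0$, which is the first assertion. Also $\langle Z^2\rangle=0$, so each component of the error has mean square $\frac12\langle|Z|^2\rangle=\langle A^2\rangle$.

Finally, $|A|$ is the distance from $x$ to the midpoint of the chord. Hence

$$\int_K\langle A^2\rangle\,dx=\frac1{12}\int_{\mathbb L}\ell^3\,dl=\frac{|K|^2}{4\pi}.$$

The last equality is Crofton's formula, obtained by integrating (2.1) over $K\times K$. Dividing by $|K|$ proves the second assertion. □

### 4.2. The Extremal Images

THEOREM 4.3. *Let $\phi(x)=\xi\cdot x$ on $D$, where $|\xi|=1$. For every $f\in\mathcal B$,*

$$V_f\ge\operatorname{Var}_f(\xi\cdot X)+\frac1{4\pi\|f\|_\infty}.$$

*Equality holds if and only if $f$ is almost everywhere the uniform density on a convex set.*

*Proof.* The inequality is theorem 3.2 with $S=D$, $\gamma=1$ and $M=\|f\|_\infty$.

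The right side of (2.4) does not depend on $\psi$, and lies between $1/(4\pi M)$ and $\mathcal E_f$. If these two numbers agree, then equality holds in lemma 3.1 on almost every line with $Rf>0$. Hence $f=M1_E$ for a set $E$ that meets almost every line in an interval, possibly empty, up to a null set. By lemma A.1, $E$ is convex up to a null set.

Conversely, let $f=1_K/|K|$. The function $\xi\cdot\hat X$ has the required variance, but it is known to backproject to $\phi$ only on $K$. Let $\chi\equiv\xi\cdot\hat X-2s\,\xi\cdot\vec\theta$ on the lines meeting $K$, and $\chi\equiv0$ elsewhere. Then $R^*\chi=0$ almost everywhere on $K$. By lemma A.2, there are smooth functions $\chi_j$ with $R^*\chi_j=0$ everywhere and $\chi_j\to\chi$ in $L^2(Rf\,dl)$. The functions $2s\,\xi\cdot\vec\theta+\chi_j$ are generators, and their variances tend to that of $\xi\cdot\hat X(L)$. □

EXAMPLE 4.4. For $f=f_u$, the theorem gives $V_f=\frac14+\frac14$. For a uniform source on a triangle, a square or a long thin ellipse, the cost $\mathcal E_f$ is the area divided by $4\pi$, in every direction $\xi$.

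## 5. Gaussian Functionals

In this section, $\phi(x)\equiv(2\pi\sigma^2)^{-1}e^{-|x|^2/2\sigma^2}$ with $\sigma>0$ fixed. By [5, prop. 6.2], $F\phi(\theta,s)=P(s^2)$, where $P$ is the entire function

$$P(y)=(2\pi\sigma^2)^{-1}\,{}_1F_1(1;1/2;-y/2\sigma^2).$$

Hence $v(x)=\langle P(|x|^2\cos^2\theta)^2\rangle-\phi(x)^2$ is continuous and radial, and $v(x)\le C|x|^4$ on $D$. The number

$$\Lambda_\sigma\equiv\sup_{0<|x|\le1}\frac{v(x)}{|\nabla\phi(x)|^2}$$

is therefore finite. It is positive by remark 3.3.

THEOREM 5.1. *For each $\sigma>0$,*

$$\lim_{M\to\infty}\ \frac1M\sup_{f\in\mathcal P,\ f\le M}\frac{W_f}{V_f}=8\pi\Lambda_\sigma .$$

We prove the two inequalities separately.

### 5.1. Two Antipodal Sources

PROPOSITION 5.2. *The lower limit in theorem 5.1 is at least $8\pi\Lambda_\sigma$.*

*Proof.* Fix $a=(r,0)$ with $0<r<1$, and fix $0<\eta<1$. Let $K_\eta$ be the ellipse $y_1^2/\eta^2+y_2^2\le1$. Define $\delta$ by $2\pi\eta\delta^2M=1$, and let $f$ be uniform on

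$$(a+\delta K_\eta)\cup(-a+\delta K_\eta).$$

For large $M$, we have $f\in\mathcal B$ and $\|f\|_\infty=M$. As $M\to\infty$, $W_f\to v(a)$.

We construct a generator that is constant on all lines through $a$ or $-a$. Put $s_\theta\equiv r\cos\theta$. For a bounded, even, $\pi$-periodic function $\beta$, define

$$\psi\equiv\phi(a)+\beta(\theta)(s^2-s_\theta^2)+\big[P(s^2)-P(s_\theta^2)-P'(s_\theta^2)(s^2-s_\theta^2)\big].$$

Since $\langle P(s_\theta^2)\rangle=\phi(a)$,

$$R^*\psi(x)=\phi(x)+x^TNx-a^TNa,\qquad N\equiv\big\langle[\beta-P'(s_\theta^2)]\,\vec\theta\,\vec\theta^{\,T}\big\rangle .$$

The matrix $N$ is diagonal by evenness. So $\psi$ is a generator provided that

$$\langle\beta\cos^2\theta\rangle=q\equiv\langle P'(s_\theta^2)\cos^2\theta\rangle,\qquad\langle\beta\sin^2\theta\rangle=\langle P'(s_\theta^2)\sin^2\theta\rangle. \tag{5.1}$$

Differentiating $R^*F\phi=\phi$ at $a$ shows that $2r|q|=|\nabla\phi(a)|$.

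At $x=\pm a+\delta y$ with $y\in K_\eta$, we have

$$\psi(\theta,x\cdot\vec\theta)-\phi(a)=\pm2\delta\beta(\theta)s_\theta\,y\cdot\vec\theta+O(\delta^2).$$

The mean of $(y\cdot\vec\theta)^2$ over $K_\eta$ is $\omega/4$, where $\omega\equiv\eta^2\cos^2\theta+\sin^2\theta$. Thus, for every fixed $\beta$ satisfying (5.1),

$$\limsup_{M\to\infty}MV_f\le\frac{r^2}{2\pi\eta}\langle\beta^2\omega\cos^2\theta\rangle. \tag{5.2}$$

Let $J_\epsilon$ be the indicator of $\{|\cos\theta|<\epsilon\}$, scaled to have mean 1, and take $\beta=c_1/\omega+c_2J_\epsilon$. We have $\langle\cos^2\theta/\omega\rangle=1/[\eta(1+\eta)]$. As $\epsilon\to0$,

$$\langle J_\epsilon\cos^2\theta\rangle\to0,\qquad\langle J_\epsilon\sin^2\theta\rangle\to1,\qquad\langle J_\epsilon^2\cos^2\theta\rangle=O(\epsilon).$$

The linear system (5.1) for $(c_1,c_2)$ therefore tends to a nonsingular triangular system. Its solution has $c_1\to\eta(1+\eta)q$, with $c_2$ bounded. Consequently $\langle\beta^2\omega\cos^2\theta\rangle\to\eta(1+\eta)q^2$, and (5.2) gives

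$$\limsup_{M\to\infty}MV_f\le(1+\eta)\frac{|\nabla\phi(a)|^2}{8\pi}.$$

By remark 1.1, the lower limit in theorem 5.1 is at least $8\pi v(a)/[(1+\eta)|\nabla\phi(a)|^2]$. Let $\eta\to0$ and take the supremum over $r$. □

### 5.2. Optimality of the Construction

PROPOSITION 5.3. *The upper limit in theorem 5.1 is at most $8\pi\Lambda_\sigma$.*

*Proof.* Suppose that $M_j\to\infty$, that $f_j\in\mathcal P$ with $f_j\le M_j$, and that $W_j/(M_jV_j)\to\lambda\in(0,\infty]$, where $V_j\equiv V_{f_j}$ and $W_j\equiv W_{f_j}$. We must show that $\lambda\le8\pi\Lambda_\sigma$. Since $W_j$ is bounded, $V_j=O(1/M_j)$.

Choose $r_j\in[0,1]$ so that $\phi=\Phi(f_j)$ on the circle of radius $r_j$. As a function of $|x|^2$, $\phi$ has derivative bounded away from 0 on $D$. By (1.1),

$$\int(|x|^2-r_j^2)^2f_j\le CV_j. \tag{5.3}$$

Passing to a subsequence, we may assume that $r_j\to r$ and that $f_j$ converges weakly to a probability measure $\mu$. By (5.3), $\mu$ is carried by the circle $|x|=r$.

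*Step 1: $r>0$.* Suppose that $r=0$. From $v\le C|x|^4$ and (5.3) we get $W_j\le C(V_j+r_j^4)$. Since $W_j/V_j\to\infty$, this forces $V_j=o(r_j^4)$. By (5.3), the mass of $\{|x|\ge r_j/2\}$ tends to 1.

For large $j$, one of the four convex sets $D\cap\{\pm x_i\ge r_j/4\}$ therefore has mass at least $1/5$. Theorem 3.2 applies to that set with $\gamma=cr_j$, and gives $V_j\ge cr_j^2/M_j$. Then $W_j/(M_jV_j)\le C(M_j^{-1}+r_j^2)\to0$, a contradiction.

*Step 2: $\mu$ is carried by an antipodal pair.* Let $\tilde f_j$ be the restriction of $f_j$ to the annulus $\big||x|^2-r_j^2\big|\le M_j^{-1/4}$. By (5.3), the discarded mass is $O(M_j^{-1/2})$, so $\tilde f_j\to\mu$ weakly. Every line meets this annulus in length at most $3M_j^{-1/8}$, so $R\tilde f_j\le3M_j^{7/8}$. Apply theorem 2.3 to $\tilde f_j$ with each of the two coordinate vectors, and add. This yields

$$\iint|x-y|\,|m(x,y)|^2\tilde f_j(x)\tilde f_j(y)\,dx\,dy\le12\pi M_j^{7/8}V_j\to0 .$$

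By continuity, $m(x,y)=0$ for any two distinct points $x,y$ in the support of $\mu$.

For such points put $z\equiv(x+y)/2$. Since $|x|=|y|$, every point $x'$ of the segment joining them has $z\cdot x'=|z|^2$. Hence $z\cdot\nabla\phi(x')=-\sigma^{-2}|z|^2\phi(x')$, and $m(x,y)=0$ forces $z=0$. So $\mu$ is carried by $\{a,-a\}$ for some $a$ with $|a|=r$.

*Step 3: the constant.* Let $S_\pm$ be the intersections of $D$ with the disks of small radius $\epsilon$ about $\pm a$. Their masses under $f_j$ have sum tending to 1, so the sum of the squares of these masses has lower limit at least $1/2$. Theorem 3.2 applies to each with $\gamma=|\nabla\phi(a)|-C\epsilon$. Adding the two bounds, and letting $j\to\infty$ and then $\epsilon\to0$, we obtain

$$\liminf_jM_jV_j\ge\frac{|\nabla\phi(a)|^2}{8\pi}.$$

Since $W_j\to v(a)$, it follows that $\lambda\le8\pi\Lambda_\sigma$. □

REMARK 5.4. If the images concentrate at a single point $a\ne0$, as in [5, ex. 6.15], step 3 gives $\limsup W_j/(M_jV_j)\le4\pi v(a)/|\nabla\phi(a)|^2$. Asymptotically, one such source can therefore achieve at most half of the largest gain.

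The bound $V_f\ge\operatorname{Var}_f\phi(X)$ would not give even the correct order in theorem 5.1. Its right side is $O(M^{-2})$ for a uniform source on a centered ring of fixed radius and area $1/M$.

## 6. Images of Bounded Contrast

DEFINITION 6.1. For $\phi$ nonconstant on $D$ and $\kappa\ge1$, let $G(\kappa)$ be the supremum of $W_f/V_f$ over all $f\in\mathcal P$ with $\operatorname{ess\,sup}f\le\kappa\operatorname{ess\,inf}f$.

Comparison with $f_u$ gives $G(\kappa)\le C\kappa$. For the following class of functionals, the true order is smaller.

THEOREM 6.2. *Suppose that $\phi$ has nonsingular Hessian at each of its critical points in $D$, if there are any. As $\kappa\to\infty$,*

$$G(\kappa)\asymp\begin{cases}\kappa^{2/3}&\text{if }v(a)>0\text{ at some critical point }a\in D,\\ \kappa^{1/2}&\text{otherwise,}\end{cases}$$

*with implied constants depending on $\phi$.*

*Proof.* We begin with the upper bounds. Let $f$ have contrast at most $\kappa$, and put $M\equiv\|f\|_\infty$ and $\tau\equiv(V_f/M)^{1/2}$. Since $f\ge M/\kappa$, we have $V_f\ge\pi M\mathcal E_{f_u}/\kappa$. By remark 3.3,

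$$\tau\ge c\kappa^{-1/2}. \tag{6.1}$$

For $S$ and $\gamma>0$ as in theorem 3.2, that theorem gives

$$\int_Sf\le\sqrt{4\pi}\,M\tau/\gamma. \tag{6.2}$$

There are finitely many critical points in $D$. Choose $\rho_0>0$ so that $|\nabla\phi(x)|\ge c|x-a|$ within distance $\rho_0$ of each such point $a$. On the rest of $D$, we have $|\nabla\phi|\ge c$. That part is covered by a fixed number of convex sets to which (6.2) applies with $\gamma\ge c$, so its mass is at most $CM\tau$.

Next consider a shell $\{x\in D:\rho/2<|x-a|\le\rho\}$, where $\rho=2^{-i}\rho_0$. Since $\nabla\phi$ is Lipschitz, the shell is covered by a bounded number of disks of radius a small multiple of $\rho$. To the intersection of each with $D$, (6.2) applies with $\gamma\ge c\rho$. Using also $f\le M$, we find that the shell has mass at most

$$CM\min(\rho^2,\tau/\rho).$$

These bounds sum to at most $CM\tau^{2/3}$. Since $v$ is bounded on $D$, (1.2) and (6.1) give

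$$W_f/V_f\le1+C(\tau^{-1}+\tau^{-4/3})\le C\kappa^{2/3}.$$

Now suppose that $v(a)=0$ at every critical point. Then $F\phi=\phi(a)$ on all lines through $a$, so $v(x)\le C|x-a|^2$. Each shell contributes at most $CM\tau\rho$ to $\int vf$. Therefore $\int vf\le CM\tau$, and $W_f/V_f\le1+C/\tau\le C\kappa^{1/2}$.

For the lower bounds, fix $a\in D$ with $v(a)>0$. In the first case take $a$ to be critical and put $k=2$. In the second case put $k=1$. Let $T(\theta,\cdot)$ be the Taylor polynomial of degree $k-1$ of $F\phi(\theta,\cdot)$ at $s=a\cdot\vec\theta$. Differentiating under the angular average shows that $R^*T$ is the Taylor polynomial of degree $k-1$ of $\phi$ at $a$. In both cases this is the constant $\phi(a)$. Thus $\psi\equiv F\phi-T+\phi(a)$ is a generator, and

$$|\psi(\theta,x\cdot\vec\theta)-\phi(a)|\le C|x-a|^k .$$

Let $f$ be proportional to $\kappa$ on $D\cap\{|x-a|\le\delta\}$ and to 1 on the rest of $D$, where $\delta\equiv\kappa^{-1/(2k+2)}$. The normalizing constant cancels in the ratio below. For large $\kappa$,

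$$\frac{W_f}{V_f}\ge\frac{\int vf}{E_f[\psi(L)-\phi(a)]^2}\ge\frac{c\kappa\delta^2}{1+\kappa\delta^{2k+2}}=\frac c2\,\kappa^{k/(k+1)} .\qquad\square$$

EXAMPLE 6.3. Let $\phi$ be a Gaussian density with center $a\in D$ and covariance matrix $\Sigma$. Its only critical point is $a$, and

$$F\phi(\theta,a\cdot\vec\theta)=\frac1{2\pi\,\vec\theta^{\,T}\Sigma\vec\theta}.$$

So $v(a)=0$ exactly when $\Sigma$ is a multiple of the identity. The largest gain has order $\kappa^{1/2}$ for a circular aperture, and order $\kappa^{2/3}$ for every noncircular elliptical one.

## 7. Discussion

Weighting the observations according to the image can improve greatly on FB, but there is a limit. An unbiased generator must have an angular variance large enough to account for the gradient of $\phi$ along the chords of the source. For the centroid and a given peak value, uniform convex sources minimize this cost, whatever their shape. For a centered isotropic Gaussian functional, the largest gain over FB is approached by two thin antipodal sources tangent to a level circle.

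These results concern unbiased estimation in the continuous two-dimensional model, without attenuation or detector blur. As in [5], the efficient estimator depends on the image, so the gains in §5 and §6 are benchmarks rather than the performance of one algorithm. In both sections $\phi$ is fixed while $M$ or $\kappa$ grows. We have not determined the leading constants in theorem 6.2, nor the exponents at degenerate critical points.

## Appendix. Supporting Results

Statements like the first lemma are familiar in convex geometry. We include a proof for completeness.

LEMMA A.1. *Let $E\subset D$ be measurable. Suppose that almost every line meets $E$ in an interval, possibly empty, up to a set of length 0. Then $E$ differs from a convex set by a null set.*

*Proof.* It suffices to show that the set of density points of $E$ is convex. Let $x$ and $y$ be distinct density points, and let $z$ lie strictly between them. In almost every direction, almost every line satisfies the hypothesis. For small $\rho$, choose such a direction so close to that of $y-x$ that the lines in this direction through $x$, $y$ and $z$ are within $\rho^2$ of each other.

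Consider the three squares of side $\rho$ centered at $x$, $y$ and $z$, with sides parallel to this direction. As $\rho\to0$, all but a fraction $o(1)$ of the parallel lines crossing the middle square meet $E$ in positive length in both outer squares. By the hypothesis, almost every such line lies in $E$ almost everywhere across the middle square. Hence $z$ is a density point. □

The second lemma uses the range and support theorems for the Radon transform [3, ch. I, §2], in the following form. Say that $g$ satisfies the *moment conditions* if, for every $k\ge0$, $\int g(\theta,s)s^k\,ds$ is a homogeneous polynomial of degree $k$ in $\vec\theta$. If $g\in C_c^\infty(\mathbb L)$ satisfies these conditions and vanishes on the lines missing a compact convex set $K$, then $g=Rh$ for a smooth function $h$ supported in $K$.

Let $\mathcal N$ be the real span of the functions $s^k\cos j\theta$ and $s^k\sin j\theta$, where $j>k\ge0$ and $j-k$ is even. Every element of $\mathcal N$ backprojects to 0 on $\mathbb R^2$.

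LEMMA A.2. *Let $K$ be compact and convex with nonempty interior. If $\chi\in L^2(\mathbb L)$ and $R^*\chi=0$ almost everywhere on $K$, then $\chi$ lies in the closure of $\mathcal N$ in $L^2(R1_K\,dl)$.*

*Proof.* Let $\eta$ be orthogonal to $\mathcal N$ in $L^2(R1_K\,dl)$, and put $g\equiv\eta R1_K$. We must show that $\int g\chi\,dl=0$. The function $g$ lies in $L^2(\mathbb L)$ and vanishes on the lines missing $K$. By parity and orthogonality, its $k$th moment contains only the frequencies $|j|\le k$ with $j-k$ even. So $g$ satisfies the moment conditions.

These conditions are preserved by dilations and rigid motions of the plane. Contract $g$ slightly toward an interior point of $K$, and then average it, with a smooth weight, over sufficiently small rigid motions. In this way we obtain smooth functions $g_i\to g$ in $L^2(\mathbb L)$ that satisfy the moment conditions and vanish on the lines missing $K$. Thus $g_i=Rh_i$ with $h_i$ smooth and supported in $K$, and

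$$\int g\chi\,dl=\lim_i\int(Rh_i)\chi\,dl=\lim_i\int_Kh_i\,R^*\chi\,dx=0.\qquad\square$$

## REFERENCES

[1] P. J. Bickel and Y. Ritov. Estimating linear functionals of a PET image. *IEEE Trans. Med. Imaging*, 14:81–87, 1995.

[2] V. Guillemin and D. Kazhdan. Some inverse spectral results for negatively curved 2-manifolds. *Topology*, 19:301–312, 1980.

[3] S. Helgason. *The Radon Transform*. Birkhäuser, Boston, second edition, 1999.

[4] I. M. Johnstone and B. W. Silverman. Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.*, 18:251–280, 1990.

[5] A. Kuruc. Efficient estimation of linear functionals in emission tomography. Report LBL-37032 Rev. 2, Lawrence Berkeley National Laboratory, 1996.

[6] F. Monard, R. Nickl, and G. P. Paternain. Efficient nonparametric Bayesian inference for X-ray transforms. *Ann. Statist.*, 47:1113–1147, 2019.

[7] F. Natterer. Inversion of the attenuated Radon transform. *Inverse Problems*, 17:113–119, 2001.

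[8] R. G. Novikov. An inversion formula for the attenuated X-ray transformation. *Ark. Mat.*, 40:145–167, 2002.

[9] G. P. Paternain, M. Salo, and G. Uhlmann. Invariant distributions, Beurling transforms and tensor tomography in higher dimensions. *Math. Ann.*, 363:305–362, 2015.

[10] L. Pestov and G. Uhlmann. Two dimensional compact simple Riemannian manifolds are boundary distance rigid. *Ann. of Math.*, 161:1093–1110, 2005.

[11] M. Salo and G. Uhlmann. The attenuated ray transform on simple surfaces. *J. Differential Geom.*, 88:161–187, 2011.

[12] L. A. Santaló. *Integral Geometry and Geometric Probability*. Addison-Wesley, Reading, MA, 1976.
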